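# The Critical Discount Factor of a Risk-Sensitive Learning Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which nonlinear temporal-difference (TD) rules survive bootstrapping. Every smooth rule with non-degenerate critical points, monotone or not, has a critical discount factor, which we give in closed form. Below it, tabular Q-learning converges on every finite Markov decision process. Above it, there is a process on which the iterates almost surely have no limit. For the sigmoidal rule of Delétang et al. the critical value is zero, and that rule can miss the free energy even when all targets are exactly Gaussian. We also find the exact cost of a repair. A rule that is correct for Gaussians needs updates of order $e^{(1+\gamma)\beta\delta/2}$ to be stable at discount $\gamma$, and an explicit rule of this order always converges.

## 1. Introduction

A risk-sensitive agent summarizes a random value $X$ by a certainty-equivalent. A classical choice (Howard and Matheson, 1972) is the free energy $\mathbf F_\beta[X]=\beta^{-1}\log \mathbf E\,e^{\beta X}$, with $\beta\neq0$. A simple way to learn certainty-equivalents without a model is to pass the TD error through a nonlinearity:

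$$V(s)\leftarrow V(s)+\alpha\,\psi(\delta),\qquad \delta=R+\gamma V(s')-V(s). \tag{1}$$

Mihatsch and Neuneier (2002) took $\psi$ piecewise linear. The choice $\psi(\delta)=(e^{\beta\delta}-1)/\beta$ yields the free energy of any distribution (Shen et al., 2014; Udovichenko et al., 2025), but its updates are exponentially large. The algorithms of Borkar (2002) and Thoppe et al. (2026) also exponentiate their targets. Delétang et al. (2021) discovered that the linearly bounded rule

$$\psi(\delta)=2\delta\,\sigma_\beta(\delta),\qquad \sigma_\beta(\delta)=1/(1+e^{-\beta\delta}), \tag{2}$$

has the free energy as its unique, stable fixed point when the targets are i.i.d. Gaussian.

In TD learning, however, the targets move with the estimates. *Does the stability of (2) survive this feedback? If not, how much of the exponential can be removed?*

Existing convergence theory does not decide this. The general theorem of Shen et al. (2014) requires the slopes of $\psi$ to lie between two positive constants, whereas (2) is not monotone. For a fixed target, Barczy and Páles (2022) characterize when a non-monotone $\psi$ gives a unique estimate (see also Quah and Strulovici, 2012), but their setting has no feedback. There have been warning signs. Udovichenko et al. (2025) found (2) more variable across seeds in a non-Gaussian task, and Asadi and Littman (2017) showed that a non-monotone operator on action values can have several fixed points.

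**Contributions.** Write $\ell=\psi'/\psi$ and define

$$\ell_+=\inf_{x>0}\ell(x),\qquad \ell_-=\sup_{y<0}\ell(y),\qquad \gamma^*(\psi)=\frac{\max\{\ell_+-\ell_-,0\}}{|\ell_+|+|\ell_-|}. \tag{3}$$

We set $\gamma^*=1$ if $\ell_+=\ell_-=0$, and $\gamma^*=0$ if either is infinite. Theorem 1 shows that $\gamma^*$ separates guaranteed convergence from almost sure non-convergence on some process. Monotone rules have $\gamma^*=1$, rule (2) has $\gamma^*=0$, and every intermediate value occurs.

Theorem 2 answers the second question. The non-monotone rule

$$\psi_{\beta,\gamma}(\delta)=\frac{e^{(1+\gamma)\beta\delta/2}-e^{(1-\gamma)\beta\delta/2}}{\gamma\beta} \tag{4}$$

is correct for Gaussians and converges on every finite process with discount $\gamma$. Every rule that is correct for Gaussians and has a smaller order of growth fails on a two-state chain with i.i.d. Gaussian rewards.

## 2. Analysis of the Learning Rule

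A *rule* is a $C^2$ function $\psi$ with $\psi'(0)>0$, with $\delta\psi(\delta)>0$ for $\delta\ne0$, and with $|\psi'(\delta)|\le Ce^{C|\delta|}$ for some $C$. It is *regular* if $\psi'$ and $\psi''$ have no common zero.

A Markov decision process (MDP) has a discount $\gamma\in(0,1)$ and finitely many state–action pairs $i$. Each pair determines a joint law of the reward $R$ and next state $S'$, with $\mathbf E_i e^{c|R|}<\infty$ for all $c$. The learner sees transitions $\xi_t=(i_t,r_t,s'_t)$. Here $(r_t,s'_t)$ is a fresh draw from the law at $i_t$, and $i_{t+1}$ is drawn from a fixed law depending only on $(i_t,s'_t)$. We assume that $(i_t)$ is irreducible, with stationary distribution $q$. This covers trajectories of a fixed exploring policy as well as i.i.d. sampling of pairs.

Put $V_Q(s)=\max_aQ(s,a)$ and $\delta_t=r_t+\gamma V_{Q_t}(s'_t)-Q_t(i_t)$. The update is

$$Q_{t+1}(i_t)=\operatorname{clip}_{[-B,B]}\bigl(Q_t(i_t)+\alpha_t\psi(\delta_t)\bigr), \tag{5}$$

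with the other entries unchanged. With one action per state this is TD(0). The learning rates are deterministic and nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Our statements hold for all such rates, all sufficiently large $B$, and all $Q_0$ with $\|Q_0\|\le B$. Norms are maximum norms.

An *equilibrium* is a common zero of the expected updates

$$J_i(Q)=\mathbf E_i\,\psi\bigl(R+\gamma V_Q(S')-Q(i)\bigr).$$

We use two standard facts, both of which hold almost surely.

**(F1)** If $f$ is square-integrable at every pair and $\bar f=\sum_i q_i\mathbf E_if$, then $\sum_t\alpha_t(f(\xi_t)-\bar f)$ converges. Indeed, the Poisson equation of $(i_t)$ writes $f(\xi_t)-\bar f$ as a martingale difference of bounded variance plus a term $u(i_t)-u(i_{t+1})$, which is summed by parts.

**(F2)** For every $i$, we have $\sum_{t:i_t=i}\alpha_t=\infty$, and $\sum_{t:i_t=i}\alpha_t(\psi(\delta_t)-J_i(Q_t))$ converges. The first claim follows from (F1). The second series is an $L^2$-bounded martingale.

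The next two lemmas pass from expected updates to iterates. The first adapts the contraction argument of Jaakkola et al. (1994).

**Lemma 1.** *Suppose that for all $Q$ and $i$, the function $v\mapsto\mathbf E_i\psi(R+\gamma V_Q(S')-v)$ has a single zero $(TQ)(i)$, where it passes from positive to negative. Suppose that $TQ^*=Q^*$, and that $\|TQ-TQ'\|<\|Q-Q'\|$ for $Q\ne Q'$. Then $Q^*$ is the only equilibrium, and $Q_t\to Q^*$ almost surely.*

*Proof.* Uniqueness is immediate. Take $B\ge\|Q^*\|$ and a sample path satisfying (F2), so that the increments of $Q_t$ tend to zero. Suppose that $D=\limsup\|Q_t-Q^*\|>0$. By compactness there are $0<D'<D<D''$ such that $\|TQ-Q^*\|<D'$ whenever $\|Q-Q^*\|\le D''$. On the compact subset where also $Q(i)-Q^*(i)\ge D'$, we have $J_i\le-c<0$.

Consider a late stretch of time during which $Q_t(i)-Q^*(i)\ge D'$. Within it, clipping can only lower $Q_t(i)$, the drift is at most $-c$, and the accumulated noise is $o(1)$. By (F2) every such stretch ends, and the heights of successive stretches above $D'$ tend to zero. The same argument applies below $-D'$. Hence $D\le D'$, a contradiction. ∎

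The second lemma is in the spirit of Pemantle (1990). We give a coupling proof that allows Markov sampling and unbounded rewards.

**Lemma 2.** *Let $Q^*$ be an equilibrium with a unique greedy action in each state. Suppose that at every pair, $R$ has a density and $\psi'(\delta)$ at $Q^*$ is not almost surely zero. If the Jacobian $M$ of $(q_iJ_i)_i$ at $Q^*$ has an eigenvalue with positive real part, then $\mathbf P(Q_t\to Q^*)=0$.*

*Proof.* Let $\Pi$ be the spectral projection of $M$ for the eigenvalues with positive real part. Choose a basis vector $e_j$ with $\Pi e_j\ne0$, and $L>0$ such that $e_j$ lies in the cone

$$\mathcal C=\{d:\|d-\Pi d\|\le L\|\Pi d\|\}.$$

The flow $e^{\theta M}$ expands the range of $\Pi$ exponentially and grows at most polynomially on its kernel. Hence there are $\theta,\varepsilon_0>0$ such that every matrix within $\varepsilon_0$ of $e^{\theta M}$ maps $\mathcal C$ into itself and at least doubles $\|\Pi d\|$ there.

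Let $U$ be a ball of small radius $\varepsilon$ around $Q^*$, strictly inside the clipping box, on which the greedy actions are constant. Write the update direction as $H(Q,\xi)=\psi(\delta)e_i$, and put

$$A(\xi)=D_QH(Q^*,\xi),\qquad \omega(\xi)=\sup_{Q\in U}\|D_QH(Q,\xi)-A(\xi)\|.$$

Both are square-integrable. Moreover $\bar A=M$, and $\bar\omega\to0$ as $\varepsilon\to0$ by dominated convergence. Let $G_n$ be the event that

$$\Bigl\|\sum_{t=k}^l\alpha_t(f(\xi_t)-\bar f)\Bigr\|\le\varepsilon\quad\text{for all } l\ge k\ge n\text{ and } f\in\{A,\|A\|,\omega\}.$$

By (F1), these events increase to an event of probability one.

Consider two runs that use the same transitions and stay in $U$ from time $n$ on. Their difference satisfies $d_{t+1}=(I+\alpha_tA_t)d_t$, with $\|A_t-A(\xi_t)\|\le\omega(\xi_t)$. Cut time into blocks whose learning rates sum to between $\theta$ and $\theta+\alpha_n$.

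On $G_n$, each block has $\sum\alpha_t\|A_t\|=O(1)$. So the partial products $X_t$ of the matrices $I+\alpha_tA_t$ within a block have bounded norm and total variation. The partial sums of $\alpha_t(A_t-M)$ are $O(\varepsilon+\bar\omega)$, and summation by parts gives

$$X_t=I+\sum_{u<t}\alpha_uMX_u+O(\varepsilon+\bar\omega).$$

By Grönwall's inequality, the product over a block is $e^{\theta M}+O(\varepsilon+\bar\omega+\alpha_n)$, with constants independent of $\varepsilon$ and $n$. Fix $\varepsilon$ small and $n_0$ large so that this error is below $\varepsilon_0$ for $n\ge n_0$. A nonzero $d_n\in\mathbb Re_j$ would then grow without bound, which is impossible inside $U$.

For $N\ge n_0$, let $E=G_N\cap\{Q_t\in U\text{ for all }t\ge N\}$. Let $\mathcal F_n$ be the history up to and including $i_n$, and suppose that $n\ge N$, $i_n=j$ and $Q_n\in U$. Given $\mathcal F_n$, $s'_n$ and all later transitions, the preceding argument at time $n+1$ shows that at most one value of $\psi(\delta_n)$ is compatible with $E$.

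Under this conditioning, $r_n$ has the law of $R$ given $(j,s'_n)$, which has no atoms. A level set of $\psi$ contains only countably many points with $\psi'\ne0$. Therefore

$$\mathbf P(E\mid\mathcal F_n)\le\mathbf P(\psi'(\delta_n)=0\mid\mathcal F_n)\le1-c.$$

By Fatou's lemma, $c>0$ is uniform on $U$ if $\varepsilon$ was chosen small enough. If $Q_n\notin U$, the left side is zero. Since $i_n=j$ infinitely often, Lévy's zero–one law gives $\mathbf P(E)=0$. Up to a null set, the union of these events over $N$ contains $\{Q_t\to Q^*\}$. ∎

We can now identify the threshold.

**Theorem 1.** *Let $\psi$ be a regular rule.*

*(a) If $\gamma<\gamma^*(\psi)$, then every MDP has a unique equilibrium, and $Q_t$ converges to it almost surely.*

*(b) If $\gamma>\gamma^*(\psi)$, then there is an MDP with bounded rewards and a unique equilibrium such that, along a trajectory of the uniformly random policy, $Q_t$ almost surely has no limit.*

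*Proof.* For $x>0>y$ and $\kappa\in[0,1]$, put

$$\Delta_\kappa(x,y)=\ell(x)-\ell(y)-\kappa\bigl(|\ell(x)|+|\ell(y)|\bigr).$$

This is nondecreasing in $\ell(x)$ and nonincreasing in $\ell(y)$. So, for $\kappa>0$,

$$\Delta_\kappa\ge0\text{ everywhere}\iff\kappa\le\gamma^*. \tag{6}$$

Let $\psi^\pm$ be the positive and negative parts of $\psi$. Suppose that $\mathbf E\psi(\delta)=0$, so that $\mathbf E\psi^+(\delta)=\mathbf E\psi^-(\delta)$, and let $\tilde\delta$ be an independent copy of $\delta$. Substituting $\psi'=\ell\psi$ gives

$$\mathbf E\bigl[\psi'(\delta)-\kappa|\psi'(\delta)|\bigr]=(1-\kappa)\psi'(0)\,\mathbf P(\delta=0)+\frac{\mathbf E\bigl[\psi^+(\delta)\psi^-(\tilde\delta)\Delta_\kappa(\delta,\tilde\delta)\bigr]}{\mathbf E\psi^+(\delta)}, \tag{7}$$

where the last term is omitted if $\delta=0$ almost surely.

*Part (a).* We first check that $\Delta_0>0$ everywhere. Otherwise (6) gives $\ell(x)=\ell(y)=0$ for some $x>0>y$, and then $\gamma^*>0$ forces $\ell_+=\ell_-=0$. Thus $\psi'$ is nonnegative and has a zero, contradicting regularity.

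Let $X$ have all exponential moments, and put $g(v)=\mathbf E\psi(X-v)$. By (6) and (7), every zero of $g$ satisfies

$$\mathbf E\psi'(X-v)>0,\qquad \mathbf E\psi'(X-v)\ge\gamma^*\,\mathbf E|\psi'(X-v)|. \tag{8}$$

In particular $g'<0$ at every zero, so there is at most one.

For existence, put $P(v)=e^{\ell_+v}\mathbf E\psi^+(X-v)$ and $N(v)=e^{\ell_-v}\mathbf E\psi^-(X-v)$. By (3), $P$ is nonincreasing and $N$ is nondecreasing. Neither vanishes identically, and $P(+\infty)=N(-\infty)=0$ by dominated convergence. The sign of $g(v)$ is that of $P(v)-e^{(\ell_+-\ell_-)v}N(v)$. Since $\ell_+\ge\ell_-$, it is positive far to the left and negative far to the right.

Call the zero $c[X]$. For bounded $Y$, the implicit function theorem and (8) give

$$\Bigl|\frac{d}{dt}c[X+tY]\Bigr|=\frac{|\mathbf E[\psi'Y]|}{\mathbf E\psi'}\le\frac{\|Y\|_\infty}{\gamma^*}.$$

Hence $T$ is a contraction with modulus $\gamma/\gamma^*$, and Lemma 1 applies.

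*Part (b).* We construct a reward that amplifies differences between successor values, and then place it in a negative feedback loop, as in a ring oscillator.

*Step 1: the reward.* Let

$$D=\inf\{x-y:\Delta_0(x,y)\le0\}\in(0,\infty].$$

If the support of $X$ has diameter less than $D$, then (7) shows that $\mathbf E\psi(X-v)$ has exactly one zero, at which $\mathbf E\psi'>0$. The open set $O=\{\Delta_\gamma<0\}$ is nonempty by (6). We claim that it contains a point with $x-y<D$.

This is clear if $D=\infty$. Otherwise the infimum is attained, because $\ell(0+)=+\infty$ and $\ell(0-)=-\infty$. By continuity $\Delta_0\ge0$ on the line $x-y=D$, so a minimizer $(x,y)$ has $\ell(x)=\ell(y)$. There are two cases.

- If this common value is nonzero, then $(x,y)\in O$.
- If it is zero, regularity gives $\ell'(x)\ne0$, so $|\ell(x+t)|$ has order $|t|$. But $\Delta_0(x+t,y+t)$ has a minimum of zero at $t=0$, so it is $o(|t|)$. Thus $(x+t,y+t)\in O$ for small $t\ne0$.

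In both cases the open set $O$ meets the line $x-y=D$, which proves the claim.

Take such a point, and let $X\in\{x,y\}$ have probabilities chosen so that $\mathbf E\psi(X)=0$. By (7), $0<\mathbf E\psi'(X)<\gamma\mathbf E|\psi'(X)|$. Add a small independent uniform noise to $X$ and subtract the new zero, which tends to $0$ with the noise. We obtain a variable $R$ with a density and with support of diameter less than $D$, such that

$$\mathbf E\psi(R)=0,\qquad \mathbf E\psi'(R)>0,\qquad G:=\frac{\gamma\,\mathbf E|\psi'(R)|}{\mathbf E\psi'(R)}>1.$$

Let $\zeta\in\{\pm1\}$ be the sign of $\psi'(R)$. For small $|t|$, the function $\mathbf E\psi(R+t\zeta-v)$ has a unique zero $C(t)$. The implicit function theorem gives $\gamma C'(0)=G$.

*Step 2: the MDP.* The states are $(k,b)$, with a layer $k\in\{0,\dots,m\}$ taken modulo $m+1$, and $b=\pm1$.

- In layer $k\ge1$, the only action pays $R$ and leads to $(k+1,b\zeta)$.
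- In layer $0$, the action *flip* pays $R$ and leads to $(1,-b)$. The action *keep* pays $R-\varepsilon$ and leads to $(1,b)$.

At any equilibrium, write $V(k,b)=y_k+bz_k$. The two action values in layer $0$ must be $\gamma V(1,-b)$ and $\gamma V(1,b)-\varepsilon$. Taking maxima gives

$$z_0=-\operatorname{clip}_{[-\varepsilon/2,\,\varepsilon/2]}(\gamma z_1). \tag{9}$$

For $k\ge1$ and small $|z_{k+1}|$, we have $z_k=h(z_{k+1})$, where

$$h(z)=\tfrac12\bigl(C(\gamma z)-C(-\gamma z)\bigr)=Gz+o(z).$$

If $\varepsilon$ is small enough given $m$, the bound $|z_0|\le\varepsilon/2$ keeps all $z_k$ in this range, and $z_1=h^m(z_0)$ has the sign of $z_0$. Then (9) forces every $z_k$ to vanish. It follows that $y_k=\gamma y_{k+1}$ for all $k$, so $V=0$. Conversely, $V=0$ gives an equilibrium. It is therefore unique, and *flip* is strictly greedy there.

*Step 3: instability.* Under the uniform policy, pairs in layers $k\ge1$ have stationary weight $p=1/(2m+2)$, and pairs in layer $0$ have weight $p/2$. Near the equilibrium the *keep* entries do not affect the others, so $M$ is block triangular. On perturbations $bz_k$ of the greedy entries, the matrix $M/(p\,\mathbf E\psi'(R))$ acts by

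$$z_k\mapsto Gz_{k+1}-z_k\quad(k\ge1),\qquad z_0\mapsto-\tfrac12(\gamma z_1+z_0).$$

Its eigenvalues are the solutions of $(1+\lambda)^m(1+2\lambda)=-\gamma G^m$. These include the fixed points of

$$\lambda\mapsto G\,e^{\pi\sqrt{-1}/m}\Bigl(\frac{\gamma}{1+2\lambda}\Bigr)^{1/m}-1.$$

As $m\to\infty$, this map tends uniformly to $G-1$ on the disc $|\lambda-(G-1)|\le(G-1)/2$. For large $m$, Brouwer's theorem gives a fixed point in that disc, and it has positive real part. Fix such an $m$, and then $\varepsilon$ as in Step 2. By Lemma 2, convergence to the equilibrium has probability zero.

No other limit is possible. Take $B>(\|R\|_\infty+\varepsilon)/(1-\gamma)$, and suppose that $Q_t\to Q$ with $J_i(Q)>0$. Then $Q(i)<B$, since otherwise all TD errors at $i$ would be negative. So clipping eventually never lowers $Q_t(i)$, and (F2) gives $Q_t(i)\to\infty$, a contradiction. The case $J_i(Q)<0$ is symmetric. ∎

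We now return to the free energy. Call a rule *$\beta$-exact* if $\mathbf E\psi(X-\mathbf F_\beta[X])=0$ for every Gaussian $X$. Let $Q_\beta$ be the fixed point of the $\gamma$-contraction

$$(T_\beta Q)(i)=\mathbf F_\beta\bigl[R+\gamma V_Q(S')\mid i\bigr].$$

The *parity chain* has states $\pm1$ and i.i.d. Gaussian rewards with variance $\tau$. The state changes sign whenever $\beta(R-\mathbf F_\beta[R])<0$. It carries no information about future rewards, so $Q_\beta=\mathbf F_\beta[R]/(1-\gamma)$ in both states. The targets at $Q_\beta$ are exactly Gaussian.

**Theorem 2.** *Let $\beta\ne0$ and $\gamma\in(0,1)$.*

*(a) The rule $\psi_{\beta,\gamma}$ in (4) is $\beta$-exact. On every MDP with discount $\gamma$, it has a unique equilibrium $Q^*$, and $Q_t\to Q^*$ almost surely. If the targets at $Q_\beta$ are Gaussian, then $Q^*=Q_\beta$.*

*(b) Let $\psi$ be any $\beta$-exact rule with $\psi(\delta)=o\bigl(e^{(1+\gamma)\beta\delta/2}\bigr)$ as $\beta\delta\to+\infty$. Then there are arbitrarily large $\tau$ for which $\mathbf P(Q_t\to Q_\beta)=0$ along a trajectory of the parity chain.*

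*Proof. Part (a).* Put $\beta_\pm=(1\pm\gamma)\beta/2$ and $\Lambda(u)=\log\mathbf Ee^{uX}$. Directly from (4), $\mathbf E\psi_{\beta,\gamma}(X-v)$ has the sign of $c[X]-v$, where

$$c[X]=\frac{\Lambda(\beta_+)-\Lambda(\beta_-)}{\gamma\beta}. \tag{10}$$

This is the logarithm of a Gini (1938) mean of $e^X$. For a Gaussian with mean $\mu$ and variance $\tau$, it equals $\mu+\beta\tau/2=\mathbf F_\beta[X]$. In an MDP, (10) becomes

$$(TQ)(i)=\frac1{\gamma\beta}\log\frac{\sum_sw^+_se^{\beta_+\gamma V_Q(s)}}{\sum_sw^-_se^{\beta_-\gamma V_Q(s)}},\qquad w_s^\pm=\mathbf E_i\bigl[e^{\beta_\pm R};\,S'=s\bigr].$$

The gradient with respect to $V_Q$ is $\frac{1+\gamma}2p^+-\frac{1-\gamma}2p^-$, where $p^\pm$ are probability vectors with the same support. Its $\ell^1$ norm is strictly less than one. Hence $\|TQ-TQ'\|<\|Q-Q'\|$ for $Q\ne Q'$.

Let $s^\circ$ maximize $\beta V_Q$ among the successors of $i$. Its term dominates both sums up to constant factors, so $(TQ)(i)=\gamma V_Q(s^\circ)+O(1)$ uniformly in $Q$. Thus $T$ maps a large cube into itself and has a fixed point, and Lemma 1 applies. If the targets at $Q_\beta$ are Gaussian, then $TQ_\beta=T_\beta Q_\beta=Q_\beta$.

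*Part (b).* By reflecting rewards and values we may assume that $\beta>0$. At $Q_\beta$ the TD error has density $p_\tau(x)\propto e^{-\beta x/2-x^2/(2\tau)}$. Exactness says that

$$\int_0^\infty\bigl(\psi(x)e^{-\beta x/2}+\psi(-x)e^{\beta x/2}\bigr)e^{-x^2/(2\tau)}\,dx=0\quad\text{for all }\tau>0.$$

By uniqueness of the Laplace transform in the variable $x^2$,

$$\psi(-x)=-e^{-\beta x}\psi(x). \tag{11}$$

So $\psi p_\tau$ is odd. This is the symmetry that Delétang et al. used to prove the exactness of (2). Integrating by parts and using it, we find

$$\int_{\pm x>0}\psi'p_\tau\,dx=\int_0^\infty\Bigl(\frac x\tau\pm\frac\beta2\Bigr)\psi\,p_\tau\,dx.$$

Put $\nu=\gamma\beta/2$. The eigenvalue of $M$ on the vector $(1,-1)$ is

$$\lambda(\tau)=\tfrac12\mathbf E\bigl[\psi'(\delta)(\gamma\operatorname{sgn}\delta-1)\bigr]=\int_0^\infty\Bigl(\nu-\frac x\tau\Bigr)\psi(x)\,p_\tau(x)\,dx. \tag{12}$$

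By Lemma 2, it suffices to show that $\lambda(\tau)>0$ for arbitrarily large $\tau$.

Let $\phi(x)=\psi(x)e^{-(1+\gamma)\beta x/2}$. On $(0,\infty)$ this function is positive and bounded, and it tends to zero at infinity. Let $n_\tau$ be the Gaussian density with mean $\nu\tau$ and variance $\tau$, so that $\psi p_\tau$ is a positive multiple of $\phi n_\tau$. With $\Phi$ the standard normal distribution function, define

$$w_\tau(x)=2e^{2\nu x}\,\Phi\Bigl(-\frac{x+\nu\tau}{\sqrt\tau}\Bigr),\qquad W(\tau)=\int_0^\infty\phi\,w_\tau\,dx>0.$$

Differentiation gives $\partial_\tau w_\tau(x)=(x/\tau-\nu)\,n_\tau(x)$. Hence $\lambda(\tau)$ is a positive multiple of $-W'(\tau)$.

If $Y$ is Gaussian with mean $-\nu\tau$ and variance $\tau$, then

$$\int_0^\infty w_\tau\,dx=\int_0^\infty 2e^{2\nu x}\,\mathbf P(Y>x)\,dx\le\frac{\mathbf Ee^{2\nu Y}}\nu=\frac1\nu.$$

Also $w_\tau\to0$ uniformly on bounded sets as $\tau\to\infty$. Since $\phi$ vanishes at infinity, $W(\tau)\to0$. A positive function that tends to zero has a negative derivative at arbitrarily large arguments, which completes the proof. ∎

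## 3. Additional Properties

**Rules without exponential growth.** If $\ell_+>0$ or $\ell_-<0$, then $|\psi|$ grows exponentially in the corresponding direction. A rule of subexponential growth therefore has $\ell_+\le0\le\ell_-$. By (3), its critical discount is $1$ if it is monotone and $0$ otherwise. Among regular rules of this kind, monotonicity is thus necessary and sufficient for convergence on all MDPs, however small the discount.

**Intermediate thresholds.** For $\psi_{\beta,\kappa}$ with $0<\kappa<1$, we have

$$\ell(\delta)=\frac\beta2+\frac{\kappa\beta}2\coth\frac{\kappa\beta\delta}2,$$

and hence $\gamma^*=\kappa$. These rules are regular. Like (2), they tend to zero as $\beta\delta\to-\infty$.

More generally, let $\psi$ be $\beta$-exact with $\beta>0$. Then (11) gives $\ell(x)+\ell(-x)=\beta$, so

$$\gamma^*(\psi)=\operatorname{clip}_{[0,1]}\bigl(2\ell_+/\beta-1\bigr).$$

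If such a rule is regular and converges on all MDPs with discount $\gamma$, Theorem 1 forces $\psi(x)e^{-(1+\gamma)\beta x/2}$ to be nondecreasing on the whole half-line $x>0$.

**Bias for non-Gaussian targets.** Let $Q^*$ be the limit of rule (4). Let $K$ bound $|\Lambda'''|$ between $0$ and $\beta$ for all the targets at $Q^*$. Then

$$\|Q^*-Q_\beta\|\le\beta^2K/12. \tag{13}$$

The usual factor $1/(1-\gamma)$ is absent.

To prove this, let $U$ be uniform on $[-|\beta|/2,|\beta|/2]$. Both certainty-equivalents are averages of $\Lambda'$:

$$\mathbf F_\beta[X]=\mathbf E\,\Lambda'(\tfrac\beta2+U),\qquad c[X]=\mathbf E\,\Lambda'(\tfrac\beta2+\gamma U).$$

Since $\mathbf EU=0$ and $\mathbf EU^2=\beta^2/12$,

$$|\mathbf F_\beta[X]-c[X]|=\Bigl|\int_\gamma^1\mathbf E\Bigl[U\bigl(\Lambda''(\tfrac\beta2+tU)-\Lambda''(\tfrac\beta2)\bigr)\Bigr]dt\Bigr|\le\frac{(1-\gamma^2)\beta^2K}{24}.$$

This bounds $\|T_\beta Q^*-Q^*\|$. Because $T_\beta$ is a $\gamma$-contraction, dividing by $1-\gamma$ gives (13).

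**Practical considerations.** Rule (4) keeps the gated Rescorla–Wagner form of (2). One only replaces the gate

$$2\sigma_\beta(\delta)=\frac{e^{\beta\delta/2}}{\cosh(\beta\delta/2)}\qquad\text{by}\qquad e^{\beta\delta/2}\,\frac{\sinh(\gamma\beta\delta/2)}{\gamma\beta\delta/2}.$$

## 4. Examples

The following examples are analytical; we report no simulations.

**The sigmoidal rule on the parity chain.** Rule (2) is $\beta$-exact and linearly bounded, so Theorem 2(b) applies at every discount. The variance can be made explicit. For $\beta>0$, the eigenvalue (12) is positive exactly when the density on $(0,\infty)$ proportional to

$$x\,e^{-x^2/(2\tau)}\big/\cosh(\beta x/2)$$

has mean less than $\gamma\beta\tau/2$. Removing the decreasing factor $1/\cosh(\beta x/2)$ strictly increases the mean, to the Rayleigh value $\sqrt{\pi\tau/2}$. Hence, for either sign of $\beta$,

$$\gamma|\beta|\sqrt\tau\ge\sqrt{2\pi}\quad\Longrightarrow\quad\mathbf P(Q_t\to Q_\beta)=0.$$

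For instance, Delétang et al. successfully estimate the free energy of standard Gaussian samples with $|\beta|=4$. Feed the same samples to TD(0) with their discount $\gamma=0.95$, and let the state be one irrelevant parity bit. Convergence to the correct value now has probability zero.

**The sigmoid with a floor.** To speed up early learning, Delétang et al. suggest replacing $\sigma_\beta$ by $\eta+(1-2\eta)\sigma_\beta$. For $0\le\eta<1/2$ and $y=\beta\delta/2$, the resulting rule has

$$\psi'(\delta)=1+(1-2\eta)\bigl(\tanh y+y\operatorname{sech}^2y\bigr).$$

The last bracket has derivative $2\operatorname{sech}^2y\,(1-y\tanh y)$. Its only critical points are $\pm y_0$, where $y_0\approx1.1997$ solves $y\tanh y=1$, and its extreme values are $\pm y_0$. Put

$$\eta_c=\tfrac12\bigl(1-1/y_0\bigr)\approx0.0832.$$

The rule is regular for $\eta\ne\eta_c$, increasing for $\eta>\eta_c$, and non-monotone for $\eta<\eta_c$. For every $\beta\ne0$ and $\gamma\in(0,1)$, a floor above $\eta_c$ therefore guarantees convergence. A floor below $\eta_c$, including the original rule with $\eta=0$, admits an MDP on which the iterates almost surely have no limit. By (11), no positive floor preserves exactness for Gaussians.

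## 5. Discussion

**Summary of contributions.** Formula (3) gives the discount at which a regular rule loses its convergence guarantee. It extends the theory of monotone rules and supplies a converse. Among rules that are exact for Gaussians, the smallest order of growth compatible with bootstrapping is $e^{(1+\gamma)\beta\delta/2}$, and rule (4) attains it.

**Limitations.** We treat tabular updates that depend only on the TD error, with a fixed sampling scheme and iterates confined to a large box. We give no convergence rates. The boundary case $\gamma=\gamma^*$ is settled only for rule (4). The negative results are worst-case statements and use rewards correlated with the next state, so they do not conflict with the lemma or the experiments of Delétang et al. The example without any limit needs a choice of actions; for TD(0) we prove only that the correct value is missed.

**Conclusions.** A rule that fades on one side gives negative weight to some successors, and bootstrapping can turn this into amplification. Exponential growth on the other side is what keeps that weight small enough. Requiring correctness only for Gaussians thus lowers the necessary exponent from $\beta$ to $(1+\gamma)\beta/2$ and no further. The saving disappears as the horizon grows.
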